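# A SHORT PROOF AND A CORRECTION OF A UNIFORM EXPANSION UNDER DEPENDENT TRUNCATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Cheng, Hall and Yang (2007) stated a uniform linear expansion for a kernel estimator of a conditional survival distribution under dependent truncation. We show that the expansion fails if the density is positive at a point of the truncation boundary, within the range considered, and the bandwidth satisfies $nh^3\to\infty$. The cause is a group of terms that estimate hazard before the time of entry. With those terms deleted from the estimator and its linear approximation, we prove the expansion with the same bias, remainder and range. We use the original conditions and, in one corner of the range, positivity of the kernel at zero. The proof needs no U-statistics, and rests on Bernstein's inequality and a telescoping sum. For unimodal kernels, and densities with two continuous derivatives across the truncation boundary, it also gives the expansion with no terms deleted.

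**KEYWORDS.** Bernstein's inequality, boundary bias, conditional distribution, dependent truncation, kernel, Nelson–Aalen estimator, risk set.

**AMS SUBJECT CLASSIFICATION:** Primary 62N02, Secondary 62G20.

**SHORT TITLE.** Expansion under Dependent Truncation.

## 1. INTRODUCTION

We study a kernel estimator for prevalent cohort data. A population is surveyed at a fixed time $t$, and a person is sampled only if a disease began before $t$ and has not ended by then. A person with onset time $x$ therefore comes under observation when the disease has lasted for time $t-x$. No independence between onset time and survival time is assumed.

In this setting Cheng, Hall and Yang (2007), henceforth CHY, proposed an estimator of Nelson–Aalen type, with bandwidth $h$, for the distribution of survival time given onset time. Their Theorem 1 says that its relative error is, uniformly, a bias of order $h^2$ plus a centred sample mean, with remainder $o_p\{(nh)^{-1/2}+h^2\}$. Their argument expands the reciprocal of the risk set, projects the resulting U-statistic, and bounds the degenerate part on a lattice. We know of no other proof.

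That theorem cannot be proved as it stands, because it is false. The estimator at $x$ uses people with onset times as late as $x+h$. It thus starts to accumulate hazard at duration $t-x-h$, whereas its target starts at $t-x$. If the hazard at entry is positive and $nh^3\to\infty$, the resulting error exceeds the claimed remainder. This happens for an exponential survival time independent of a uniform onset time, with $h=n^{-1/5}$.

Our Theorem 1 isolates the surplus exactly. Once it is deleted from the estimator and from the sample mean, CHY's expansion holds with their bias, remainder and range. The only added hypothesis is that the kernel be positive at zero, and this is used only for $x>t-h$. The same theorem gives a corrected expansion of the original estimator. Theorem 2 recovers CHY's statement without deletions when the kernel is unimodal and the density is twice continuously differentiable across the truncation boundary. It also proves the failure just described.

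The proof is short because everyone who receives positive weight has entered by duration $t-x+h$. From then on the risk set changes only through deaths, so the Nelson–Aalen sum telescopes to a logarithm. What remains is an interval of length at most $h$, and there crude bounds suffice. The second-order stochastic term never has to be analysed.

Linear representations of product-limit estimators have a long history. See Lo and Singh (1986) for censored data, and Stute (1993) and Stute and Wang (2008) for truncated data. Beran (1981) introduced the conditional estimator, and Iglesias-Pérez and González-Manteiga (1999) and Akritas and LaValley (2005) studied versions for truncated data with a covariate. The special feature of the present problem is that the covariate determines the truncation time.

Several of our devices are borrowed. Telescoping in the absence of censoring and late entry goes back at least to Kaplan and Meier (1958). Estimating survival conditionally on a chosen starting time is familiar from Tsai *et al.* (1987), and Zucker and Gorfine (2026, equation (10)) start a kernel Nelson–Aalen integral at the conditioning time in an illness–death model. The difficulties caused by small risk sets were discussed by Woodroofe (1985) and Keiding and Gill (1990). Stute and Wang (2008) discard an initial interval that probably contains no data, as we do in Step 4 below.

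Section 2 describes the model and the estimators, and section 3 states the results. Appendix I defines the terms of the expansion, and Appendices II and III contain the proofs.

## 2. MODEL AND METHODOLOGY

**2.1. Model and definitions.** The data $(S_1,X_1),\ldots,(S_n,X_n)$ are independent copies of $(S,X)$, the survival time and onset time of a sampled person. Thus $0\le X\le t$ and $D\equiv S+X-t>0$. We call the line $s+x=t$ the diagonal.

Let $f$ be the density of $(S,X)$, $f_X$ the density of $X$, and $F(s\,|\,x)=1-\bar F(s\,|\,x)$ the distribution function of $S$ given $X=x$. Put
$$r(u,x)=\int_u^\infty f(w,x)\,dw=f_X(x)\,\bar F(u\,|\,x).$$
Then, for $s\ge t-x$,
$$L(s,x)\equiv-\log\bar F(s\,|\,x)=\int_{t-x}^s\frac{f(u,x)}{r(u,x)}\,du .$$

**2.2. Estimators of $F$.** For a kernel $K$, write $K_h(u)=h^{-1}K(u/h)$. With the convention $0/0=0$, define
$$\widehat L(s,x)=\sum_{i=1}^n\frac{I(S_i\le s)\,K_h(x-X_i)}{\sum_j I(t-X_j\le S_i\le S_j)\,K_h(x-X_j)}\,,\qquad Z(x)=\widehat L(t-x,x).$$
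Although $L(t-x,x)=0$, the variable $Z(x)$ need not vanish. It is the surplus mentioned in section 1. We consider
$$\widehat F(s\,|\,x)=1-e^{-\widehat L(s,x)},\qquad \widehat F^\circ(s\,|\,x)=1-e^{-\{\widehat L(s,x)-Z(x)\}}. \tag{2.1}$$
The first is CHY's estimator. The second is obtained from it by writing $I(t-x<S_i\le s)$ in place of $I(S_i\le s)$.

## 3. THEORETICAL PROPERTIES

We use the conditions of CHY, which they number (5.1)–(5.4):

(3.1) $\sup_{0<x<t}F(s_0\,|\,x)<1$, where $s_0$ is fixed;

(3.2) $f$ is twice continuously differentiable on its support, and $\inf_{[0,t]}f_X>0$;

(3.3) $K$ is a symmetric, bounded and Hölder-continuous density that vanishes outside $[-1,1]$;

(3.4) $n^\delta h\to0$ and $n^{1-\delta}h\to\infty$ for some $\delta\in(0,1)$.

As CHY's bias formula and Taylor expansions presuppose, we take the smoothness in (3.2) to mean that $f$ and $r$ have two continuous derivatives, one-sided at the boundary, on the compact set
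$$\mathcal T=\{(u,y):0\le y\le t,\ t-y\le u\le s_0\}.$$
By (3.1) and (3.2), $r$ is bounded away from zero on $\mathcal T$.

Put $\omega=(nh)^{-1/2}+h^2$. Let $\mathcal R_n$ be the set of $(s,x)$ with $0<t-x<s<s_0$ for which either $h\le x\le t-h$ or $s\le\min(t,t-x+h)$. The functions $\beta_1$, $c_1$ and $c_1^\circ$ are given in Appendix I. Define
$$B(s,x)=\frac1n\sum_{i=1}^n\Big[K_h(x-X_i)\,c_1(s,x;S_i,X_i)-E\{K_h(x-X)\,c_1(s,x;S,X)\}\Big],$$
and define $B^\circ$ in the same way from $c_1^\circ$. CHY's Theorem 1 asserts that, uniformly on $\mathcal R_n$,
$$\frac{\widehat F(s\,|\,x)-F(s\,|\,x)}{\bar F(s\,|\,x)}=h^2\beta_1(s,x)+B(s,x)+o_p(\omega). \tag{3.5}$$

**Theorem 1.** *Assume* (3.1)–(3.4) *and $K(0)>0$. Then, uniformly on $\mathcal R_n$,*
$$\frac{\widehat F^\circ(s\,|\,x)-F(s\,|\,x)}{\bar F(s\,|\,x)}=h^2\beta_1(s,x)+B^\circ(s,x)+o_p(\omega), \tag{3.6}$$
$$\frac{\widehat F(s\,|\,x)-F(s\,|\,x)}{\bar F(s\,|\,x)}=1-e^{-Z(x)}+e^{-Z(x)}\big\{h^2\beta_1(s,x)+B^\circ(s,x)\big\}+o_p(\omega). \tag{3.7}$$
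*Without the assumption $K(0)>0$, both results hold uniformly on the part of $\mathcal R_n$ where $x\le t-h$.*

**Theorem 2.** *Assume* (3.1)–(3.4).

(a) *Suppose $K$ is nonincreasing on $[0,\infty)$ and*
$$\theta_n\equiv E\{D^{-1}I(D\le h,\ S\le s_0)\}=o(\omega).$$
*Then* (3.5) *holds uniformly on $\mathcal R_n$. The condition on $\theta_n$ is satisfied if $f$, extended by zero, has two continuous derivatives across the diagonal.*

(b) *Suppose $nh^3\to\infty$, and fix $(s,x)$ with $x>0$, $0<t-x<s<s_0$ and $f(t-x,x)>0$. Then* (3.5) *fails at $(s,x)$. Its left-hand side exceeds a positive multiple of $h$ with probability tending to one, while its right-hand side is $o_p(h)$.*

For an instance of (b), let survival time in the untruncated population be standard exponential, and independent of an onset time that is uniform on $[0,t]$. Then $f(u,x)$ is proportional to $e^{-u}$ on $\mathcal T$. Conditions (3.1) and (3.2) hold, and $h=n^{-1/5}$ is admissible.

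The gap in CHY's argument lies in the interval $t-x-h<u<t-x$. They assert that the expected risk set is bounded below, but it tends to zero at the left end of this interval. Their formula (A.2) also omits the interval's contribution to the mean.

The assumption $K(0)>0$ concerns only the corner where $x>t-h$ and $s<2h$. Some assumption is needed there. If $K$ vanishes near zero, then the denominator $\kappa_0$ in the definitions of $\beta_1$ and $c_1$ vanishes on part of the corner. We do not treat other kernels with $K(0)=0$ in that corner.

The condition on $\theta_n$ plays the role of Woodroofe's (1985) integrability condition. Without a restriction of this kind, $\widehat F$ need not even be uniformly consistent, as we show at the end of Appendix III.

## APPENDIX I: DEFINITIONS OF FUNCTIONS $c_1$, $c_1^\circ$ AND $\beta_1$

Let
$$\kappa_j(h,u,x)=\int_{\max(0,t-u)<x-vh<t}v^jK(v)\,dv,\qquad \rho_j=\kappa_j/\kappa_0 .$$
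On $\mathcal T$ put $g_j=r^{(0,j)}/r$ and $L_j=(fg_j-f^{(0,j)})/r$, where the superscript indicates $j$ derivatives in $x$. Define
$$c_1(s,x;s',x')=\frac{I(s'\le s)}{\kappa_0(h,s',x)\,r(s',x)}-\int_{t-x}^s\frac{I(t-x'\le u\le s')\,f(u,x)}{\kappa_0(h,u,x)\,r(u,x)^2}\,du,$$
$$\begin{aligned}\beta_1(s,x)={}&L_1(t-x,x)\int_0^{(s-t+x)/h}\rho_1(h,t-x+wh,x)\,dw\\&-\tfrac12\,\rho_2(h,t,x)\,I\{s>\min(t,t-x+h)\}\int_{t-x}^sL_2(u,x)\,du .\end{aligned}$$
Let $c_1^\circ$ be $c_1$ with $I(s'\le s)$ replaced by $I(t-x<s'\le s)$.

The functions $c_1$ and $\beta_1$ are CHY's, rewritten using the fact that $f(u,x)=0$ for $u<t-x$. We have corrected one misprint. Their $\kappa_j$ has $\min(0,t-u)$, whereas their expansion of the expected risk set requires $\max(0,t-u)$. Theorem 2(b) holds with either definition.

## APPENDIX II: PROOF OF THEOREM 1

Throughout, $n$ is large and $C$ denotes a positive constant that may change from line to line. All bounds are uniform in $(s,x)\in\mathcal R_n$. Put
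$$a=t-x,\qquad b=\min(s,a+h).$$
The definition of $\mathcal R_n$ gives $b\le t$. It also shows that $b<s$ exactly when $s>\min(t,a+h)$, and that in this case $h\le x\le t-h$.

We suppress $x$, writing $f(u)$, $r(u)$ and $m(u)=\kappa_0(h,u,x)$. For an interval $J$, define
$$N(J)=\frac1n\sum_iK_h(x-X_i)\,I(S_i\in J),\qquad R(u)=\frac1n\sum_iK_h(x-X_i)\,I(t-X_i\le u\le S_i).$$
Let $\nu=E(N)$, with density $\nu'$, and let $r_h=E(R)$. With $\mathcal Y_u=[\max(0,t-u),t]$, we have
$$\big(m(u),\,\nu'(u),\,r_h(u)\big)=\int_{\mathcal Y_u}K_h(x-y)\,\big(1,\,f(u,y),\,r(u,y)\big)\,dy. \tag{A.1}$$
Hence $m$ is nondecreasing, $m\le1$, and for $u\le s_0$,
$$\nu'\le Cm,\qquad C^{-1}m\le r_h\le Cm. \tag{A.2}$$
Moreover,
$$m(u)\ge C^{-1}\min(1,u/h)\quad\text{for } a\le u\le s. \tag{A.3}$$
Indeed, if $x\le t-h$ then $\mathcal Y_u\supset[x,x+h]$, and so $m(u)\ge\frac12$. Otherwise $\mathcal Y_u$ is an interval of length $u$ containing $x$, and (A.3) follows from $K(0)>0$. This is the only use of that assumption.

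For intervals $J\subset(a,s]$, put
$$T(J)=\int_J\frac{dN}{R}-\int_J\frac{d\nu}{r_h}\,,\qquad U(J)=\int_J\frac{d(N-\nu)}{mr}-\int_J\frac{(R-r_h)f}{mr^2}\,du .$$
The definitions give
$$\widehat L-Z=T(a,s]+\int_a^s\frac{d\nu}{r_h}\,,\qquad B^\circ=U(a,s]. \tag{A.4}$$
Steps 1–4 compare $T$ with $U$, and Step 5 evaluates the deterministic integral.

**Step 1: Concentration.** Put $\ell=(nh)^{-1}\log n$. For a product $A$ of two intervals, let $W=n^{-1}\sum_iK_h(x-X_i)\,I\{(S_i,X_i)\in A\}$. We claim that, with probability tending to one,
$$|W-EW|\le C\{(\ell\,EW)^{1/2}+\ell\}\quad\text{for all } A \text{ and all } x\in[0,t]. \tag{A.5}$$

Bernstein's inequality (Boucheron *et al.*, 2013, section 2.8) states the following. If $\bar V$ is the mean of $n$ independent copies of a variable $V\in[0,M]$, then
$$|\bar V-EV|\le(2zM\,EV/n)^{1/2}+Mz/n$$
with probability at least $1-2e^{-z}$. Take $M=C/h$, and let $z$ be a large multiple of $\log n$. A union bound gives (A.5) simultaneously for any given family of polynomially many pairs $(x,A)$.

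Choose a grid for $x$ with spacing $hn^{-1/\alpha}$, where $\alpha$ is the Hölder exponent of $K$. Use the $O(n^4)$ rectangles whose sides have endpoints at the marginal quantiles of orders $0,1/n,\ldots,1$. Moving $x$ to the grid changes $W$ and $EW$ by at most $C/(nh)$. Every $A$ lies between two grid rectangles, one possibly empty, whose probabilities differ by at most $4/n$. Their values of $EW$ therefore differ by at most $C/(nh)$. Since $W$ is monotone in $A$, (A.5) follows.

Now put
$$\tau=\min(h,n^{-5/9}),\qquad \epsilon^2=(n\tau)^{-1}\log n,\qquad a'=\max(a,\tau).$$
Each of $\tau$, $\ell$ and $(h\ell)^{1/2}$ is at most $\epsilon^2$, and
$$\gamma\equiv\epsilon^2\log n+h\epsilon=o(\omega). \tag{A.6}$$
When $\tau=h$, (A.6) follows from (3.4). When $\tau=n^{-5/9}$, it follows from $\omega\ge\max(n^{-2/5},hn^{-1/5})$. Both of these lower bounds are weighted geometric means of $(nh)^{-1/2}$ and $h^2$.

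From now on we work on the event (A.5). For $a'\le u\le s$, (A.3) gives $m(u)\ge C^{-1}\tau/h$, and so $\ell\le C\epsilon^2m(u)$. By (A.2) and (A.5),
$$|R(u)-r_h(u)|+|R(u+)-r_h(u)|\le C\epsilon\,m(u),\qquad a'\le u\le s. \tag{A.7}$$
For $a'\le u\le b$, we have $u-a\le\min(u,h)\le Chm(u)$. Hence $\nu(a',u]\le C(u-a)m(u)\le Chm(u)^2$, and (A.5) shows that $G(u)\equiv(N-\nu)(a',u]$ satisfies
$$|G(u)|\le C\epsilon^2m(u),\qquad a'\le u\le b. \tag{A.8}$$

**Step 2: The interval $(b,s]$.** Suppose $b<s$. For $b\le u\le s$ we have $m(u)=1$, and $t-X_i\le u$ for every $i$ with positive weight. Consequently $R(u)=N[u,\infty)$ and $r_h(u)=\nu[u,\infty)$.

By (A.7), $R$ is bounded above and away from zero on this interval. With probability one there are no ties, so at each atom $u$ of $N$,
$$\log\frac{R(u)}{R(u+)}=-\log\Big(1-\frac{N\{u\}}{R(u)}\Big)=\frac{N\{u\}}{R(u)}\,\big[1+O\{(nh)^{-1}\}\big].$$
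Summing over the atoms, we obtain
$$\int_{(b,s]}\frac{dN}R=\log\frac{R(b+)}{R(s+)}+O\{(nh)^{-1}\},\qquad\text{while}\qquad\int_b^s\frac{d\nu}{r_h}=\log\frac{r_h(b)}{r_h(s)}\,.$$
Put $\Delta(u)=R(u+)-r_h(u)$. Since $\Delta=O(\epsilon)$ and $r_h=r+O(h)$, expanding the logarithms gives
$$T(b,s]=\frac{\Delta(b)}{r(b)}-\frac{\Delta(s)}{r(s)}+O(\gamma).$$
On the other hand, $d\Delta=-d(N-\nu)$ and $dr=-f\,du$. By the product rule,
$$U(b,s]=-\int_{(b,s]}d(\Delta/r)=\frac{\Delta(b)}{r(b)}-\frac{\Delta(s)}{r(s)}\,.$$
Thus $T(b,s]=U(b,s]+O(\gamma)$ and $U(b,s]=O(\epsilon)$.

**Step 3: The interval $(a',b]$.** Suppose $a'<b$, and let $q$ be either $r_h$ or $mr$. Since $b\le t$, differentiating (A.1) gives $r_h'(u)=m'(u)\,r(u,t-u)-\nu'(u)$. Also $(mr)'=m'r-mf$. In both cases, therefore, $q\ge C^{-1}m$ and $|q'|\le C(m'+m)$.

Integrate by parts, using (A.8) and $m(a')\ge C^{-1}\tau/h\ge C^{-1}/n$:
$$\Big|\int_{(a',b]}\frac{d(N-\nu)}{q}\Big|\le\frac{|G(b)|}{q(b)}+\int_{a'}^b\frac{|G|\,|q'|}{q^2}\,du\le C\epsilon^2\Big\{1+\log\frac{m(b)}{m(a')}\Big\}\le C\gamma. \tag{A.9}$$
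The interval has length at most $h$, so $\int d\nu/r_h=O(h)$ over it. By (A.7), and (A.9) with $q=r_h$,
$$\int_{(a',b]}\frac{dN}{R}=\{1+O(\epsilon)\}\int_{(a',b]}\frac{dN}{r_h}=\int_{a'}^b\frac{d\nu}{r_h}+O(\gamma).$$
The first integral in $U(a',b]$ is $O(\gamma)$, by (A.9) with $q=mr$. The second is $O(h\epsilon)$, by (A.7). Hence $T(a',b]$ and $U(a',b]$ are both $O(\gamma)$.

**Step 4: The interval $(a,\min(a',b)]$.** This is empty unless $a<\tau$, which can happen only in the corner $x>t-h$. The event $S\le\tau$ confines $(S,X)$ to a triangle of area $\tau^2/2$, so
$$P(\min_iS_i\le\tau)\le Cn\tau^2\to0.$$
We may therefore assume that $N$ has no mass on the interval. By (A.2), the nonrandom integrals in $T$ and $U$ are $O(\tau)$. By (A.3), the one remaining integral, that of $Rf/(mr^2)$, is at most
$$C\int_0^\tau\frac{\#\{i:X_i\ge t-u\}}{nu}\,du .$$
This bound does not depend on $(s,x)$, and its expectation is $O(\tau)$. Thus $T$ and $U$ are both $O_p(\gamma)$ on this interval.

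Adding the results of Steps 2–4, we have
$$T(a,s]=B^\circ+O_p(\gamma),\qquad B^\circ=O_p(\epsilon). \tag{A.10}$$

**Step 5: Bias.** For $a<u\le s$, the point $(u,x)$ and all points $(u,y)$ in (A.1) lie in $\mathcal T$. Since $|\rho_j|\le1$, Taylor expansion in $y$ gives, uniformly,
$$\nu'/m=f-h\rho_1f^{(0,1)}+\tfrac12h^2\rho_2f^{(0,2)}+o(h^2),\qquad r_h/m=r\,\{1-h\rho_1g_1+\tfrac12h^2\rho_2g_2+o(h^2)\}.$$
On $(b,s]$ we have $\rho_1=0$ and $\rho_2=\rho_2(h,t,x)$. Dividing one expansion by the other, we find
$$\frac{\nu'}{r_h}-\frac fr=\begin{cases}h\rho_1L_1+O(h^2)&\text{on }(a,b],\\[2pt]-\frac12h^2\rho_2(h,t,x)\,L_2+o(h^2)&\text{on }(b,s].\end{cases}$$

Integrate the first line, substituting $u=a+wh$ and using $L_1(u,x)=L_1(a,x)+O(h)$. Up to $O(h^3)$, the result is $h^2$ times the first term of $\beta_1$, because $\rho_1$ vanishes on $(b,s]$. The second line is present exactly when $s>\min(t,a+h)$. Its integral is $h^2$ times the second term of $\beta_1$, up to $o(h^2)$, because $\int_a^bL_2\,du=O(h)$. Therefore $\beta_1$ is bounded, and
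$$\int_a^s\frac{d\nu}{r_h}=L+h^2\beta_1+o(h^2). \tag{A.11}$$

**Step 6: Conclusion.** By (A.4), (A.6), (A.10) and (A.11),
$$\xi\equiv\widehat L-Z-L=h^2\beta_1+B^\circ+o_p(\omega)=O_p(\epsilon+h^2).$$
The left-hand side of (3.6) equals $1-e^{-\xi}=\xi+O_p(\epsilon^2+h^4)$, which proves (3.6). Result (3.7) follows because $1-\widehat F=e^{-Z}(1-\widehat F^\circ)$ and $Z\ge0$. ∎

## APPENDIX III: PROOF OF THEOREM 2

We keep the notation of Appendix II. Since $r(u,x)=f_X(x)$ for $u\le a$,
$$B=B^\circ+B^-,\qquad\text{where}\qquad B^-=\frac1{f_X(x)}\int_{[0,a]}\frac{d(N-\nu)}m\,.$$

**Part (a).** A unimodal kernel has $K(0)>0$. By (3.7) and (A.10), it suffices to show that $Z$ and $B^-$ are uniformly $O_p(\theta_n)$.

Put $D_i=S_i+X_i-t$, and let $\mathcal I$ be the set of $i$ with $D_i\le h$ and $S_i\le\min(t,s_0)$. Suppose that $S_i\le a$ and $K_h(x-X_i)>0$. Then $x\le X_i-D_i<X_i\le x+h$, so $i\in\mathcal I$. By unimodality,
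$$K_h(x-y)\ge K_h(x-X_i)\quad\text{for}\quad X_i-D_i\le y\le X_i. \tag{A.12}$$
The $i$th term of $Z$ is therefore at most $1/Q_i$, where
$$Q_i=\#\{j:X_i-D_i\le X_j\le X_i,\ S_j\ge S_i\}.$$
Given $(S_i,X_i)$, with $i\in\mathcal I$, the variable $Q_i-1$ is binomial with parameters $n-1$ and
$$p_i=\int_{X_i-D_i}^{X_i}r(S_i,y)\,dy\ge C^{-1}D_i.$$
The conditional mean of $1/Q_i$ is $\{1-(1-p_i)^n\}/(np_i)\le C/(nD_i)$. Hence $\sup_xZ\le\sum_{i\in\mathcal I}Q_i^{-1}$, and this sum has mean at most $C\theta_n$.

Next, (A.12) gives $m(S_i)\ge D_iK_h(x-X_i)$. Thus
$$\int_{[0,a]}\frac{dN}m\le\frac1n\sum_{i\in\mathcal I}D_i^{-1}.$$
The right-hand side does not depend on $x$, and has mean at most $\theta_n$. Taking expectations gives the same bound, $\theta_n$, for $\int_{[0,a]}d\nu/m$. Markov's inequality now shows that $Z$ and $B^-$ are uniformly $O_p(\theta_n)$.

Finally, suppose $f$ has two continuous derivatives across the diagonal. Then $f(u,y)=o\{(u+y-t)^2\}$ uniformly on $\mathcal T$ as $u+y-t\to0$, and so $\theta_n=o(h^2)$. ∎

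**Part (b).** Here $\omega=o(h)$, and $h\le x\le t-h$ for large $n$. The function $c_1^\circ$ is bounded, so $B^\circ=O_p\{(nh)^{-1/2}\}=o_p(h)$.

For $u\le a$, the function $m(u)$ vanishes unless $u>a-h$. By (A.1) and $f(a,x)>0$, we have $C^{-1}m\le\nu'\le Cm$ on $[0,a]$. Also,
$$\int_{a-h}^am(u)\,du=h\int_0^1vK(v)\,dv.$$
Hence $N[0,a]$ has mean of exact order $h$, and variance $O(n^{-1})=o(h^2)$. By (A.5), $R\le N[0,\infty)\le C$ with probability tending to one. It follows that $Z\ge C^{-1}h$ with probability tending to one. By (3.7), the same is true of the left-hand side of (3.5).

It remains to show that $B^-=o_p(h)$. Fix $\eta>0$, and split the integral according as $m\le\eta$ or $m>\eta$. By (A.2), the first part has expected absolute value at most $Ch$ times the Lebesgue measure of
$$\Big\{w\in[-1,0]:0<\int_{-1}^wK(v)\,dv\le\eta\Big\}.$$
This measure does not depend on $n$, and tends to zero with $\eta$. The second part has mean zero and variance at most $C/(n\eta^2)=o(h^2)$. Therefore $B^-=o_p(h)$, and the right-hand side of (3.5) is $o_p(h)$.

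If $\kappa_j$ is defined with CHY's printed minimum, then $\kappa_0=1$ at this $x$, and $c_1$ and $\beta_1$ are bounded. The right-hand side of (3.5) is then $O_p(\omega)$, which is again $o_p(h)$. ∎

**An example of non-uniformity.** Take $t=1$, $s_0=2$ and $K>0$ on $(-1,1)$. Let $X$ be uniform, and let $D$ be standard exponential and independent of $X$. Let $i$ minimise $D_i$. The probability that

- $D_i<1/n$,
- $\frac13<X_i<\frac23$, and
- no other $X_j$ lies in $[X_i-1/n,X_i]$

converges to $(1-e^{-1})/(3e)>0$.

On this event, choose $x$ so that $X_i<x+h<X_i+\frac12h$ and no $X_j$ lies in $(X_i,x+h]$. For large $n$ we have $S_i<t-x$, and $i$ is the only person with positive weight who is at risk at $S_i$. Hence $Z(x)\ge1$, and $\widehat F(s\,|\,x)\ge1-e^{-1}$ for every $s>t-x$. But $F(s\,|\,x)\to0$ as $s\downarrow t-x$. Thus $\widehat F$ is not uniformly consistent on $\mathcal R_n$, whereas $\widehat F^\circ$ is, by (3.6) and (A.10).

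## REFERENCES

AKRITAS, M.G. AND LAVALLEY, M.P. (2005). A generalized product-limit estimator for truncated data. *J. Nonparametr. Statist.* **17**, 643–663.

BERAN, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

BOUCHERON, S., LUGOSI, G. AND MASSART, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press.

CHENG, M.-Y., HALL, P. AND YANG, Y.-J. (2007). Nonparametric inference under dependent truncation. *Acta Sci. Math. (Szeged)* **73**, no. 1–2. Our statements about this paper, including formula numbers, refer to the authors' manuscript version.

IGLESIAS-PÉREZ, C. AND GONZÁLEZ-MANTEIGA, W. (1999). Strong representation of a generalized product-limit estimator for truncated and censored data with some applications. *J. Nonparametr. Statist.* **10**, 213–244.

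KAPLAN, E.L. AND MEIER, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* **53**, 457–481.

KEIDING, N. AND GILL, R.D. (1990). Random truncation models and Markov processes. *Ann. Statist.* **18**, 582–602.

LO, S.-H. AND SINGH, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. *Probab. Theory Related Fields* **71**, 455–465.

STUTE, W. (1993). Almost sure representations of the product-limit estimator for truncated data. *Ann. Statist.* **21**, 146–156.

STUTE, W. AND WANG, J.-L. (2008). The central limit theorem under random truncation. *Bernoulli* **14**, 604–622.

TSAI, W.-Y., JEWELL, N.P. AND WANG, M.-C. (1987). A note on the product-limit estimator under right censoring and left truncation. *Biometrika* **74**, 883–886.

WOODROOFE, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**, 163–177.

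ZUCKER, D.M. AND GORFINE, M. (2026). Efficient cumulative incidence estimation in biobank studies using all prevalent and incident events. arXiv:2606.19041.
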